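\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\EE{\mathbb{E}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\Cov{\operatorname{Cov}}
\def\sgn{\operatorname{sgn}}

\begin{document}

\title{Microscopic Decoupling of Bayes-Optimal Detection on Linear Vector Channels without Assuming Replica Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakamura and Tanaka used the replica method and replica symmetry to argue that finitely many inputs of a linear vector channel see a bank of scalar Gaussian channels. We prove decoupling for the Bayes-optimal detector with neither assumption. The inputs are bounded and may be dependent, the matrix has i.i.d.\ entries with six moments, and the output channel may be nonlinear, provided that its log-likelihood has a bounded second derivative. Suppose that the noise is additive, or that the input power is fixed and the channel satisfies a scalar nondegeneracy condition. With $N$ outputs and any prior on a finite alphabet, the posterior of any $L\le\sqrt N$ inputs is then within mean relative entropy $O(L^2/\sqrt N)$ of that of a Gaussian bank with a cavity prior. This order is attained under coded interference. For degenerate channels, with $L$ fixed and convergent input power, decoupling holds asymptotically up to one sign common to all inputs, and this sign cannot be dispensed with.
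\end{abstract}

\section{Introduction}
Replica analysis describes a large randomly spread CDMA or MIMO channel as a bank of scalar Gaussian channels~\cite{Tanaka,GV}. Nakamura and Tanaka~\cite{NT} gave a microscopic form of this decoupling principle. It concerns a fixed number of inputs and their estimates, and allows nonlinear outputs, non-Gaussian matrices and non-product priors. Their derivation assumes the validity of the replica method, replica symmetry, and independence of the selected inputs from the others.

The rigorous results known to us need either a special prior or a substitute for replica symmetry. For i.i.d.\ priors, Reeves and Pfister~\cite{RP} proved the replica formula for the Gaussian linear channel through a weak, pairwise form of decoupling, and Barbier et al.~\cite{BKMMZ} proved it for nonlinear outputs. S\'aenz and Sur~\cite{SS} obtained fixed-dimensional posterior marginals. They allow mismatch, but require a Gaussian matrix, a log-concave likelihood, a strongly log-concave product prior and a unique fixed point. For general priors with Gaussian matrix and noise, van den Boom, Reeves and Dunson~\cite{BRD} bounded the error of a Gaussian approximation by posterior concentration parameters, whose smallness must be checked separately. Overlap concentration is likewise an input to the method of~\cite{MRS}. Side information can enforce such concentration~\cite{Montanari}, but it changes the posterior under study.

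In this paper we treat the Bayes-optimal posterior itself, for bounded inputs and smooth output channels, with no assumption on overlaps. Phase transition points are included, and the selected inputs may depend on the others. For additive noise, and for nondegenerate nonlinear channels with concentrated input power, we obtain a finite-size bound that permits a growing number of inputs. For the remaining smooth channels, with a fixed number of inputs and convergent power, we show that a common sign is the only obstruction to decoupling. The main step is an inequality obtained by resampling single entries of the channel matrix.

\section{Linear Vector Channel}
Let $x$ be a $K$-dimensional input, $H=(h_{\mu k})$ an $N\times K$ matrix, and $v\in\mathbb R^N$ an interference vector. Given $(x,v,H)$, the output $y$ has density
\begin{equation}
\prod_{\mu=1}^N\rho(y_\mu|u_\mu),\qquad u=\frac{Hx}{\sqrt N}+v ,
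\end{equation}
where $\rho(\cdot|u)$ is a density with respect to a $\sigma$-finite measure on $\mathbb R$. The model of~\cite{NT} has $v=0$. The detector observes $(y,H)$ and knows all distributions. Throughout, we assume the following.
\begin{itemize}
\item The $h_{\mu k}$ are i.i.d.\ with a law $\mathsf p$ of mean zero, variance one and finite sixth moment.
\item $x\in[-1,1]^K$, $K\le\beta N$, and $(x,v)$ is independent of $H$. The law of $(x,v)$ may depend on $N$ in any way.
\item $\rho>0$, and $\ell=\log\rho$ is twice continuously differentiable in $u$ with $|\ell''|\le\kappa$ for some $\kappa>0$.
\end{itemize}
The last condition covers additive Gaussian and Student noise, logistic and probit outputs, and Gaussian noise followed by quantization into finitely many intervals.

Let $N\ge4$ and $1\le L\le\min(K,\sqrt N)$. Write $x=(x^L,\bar x)$ and $H=(A,B)$, where $x^L$ and $A$ consist of the first $L$ inputs and columns. We measure the dependence of $x^L$ on the rest by
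\begin{equation}
\Gamma=\left\|\log_+\frac{dP_{x^L,(\bar x,v)}}{d(P_{x^L}\otimes P_{(\bar x,v)})}\right\|_2 ,
\label{eq:Gamma}
\end{equation}
where $\|\cdot\|_2$ is the $L^2$ norm under the true law $P$, and $\Gamma=\infty$ if the density does not exist. Independence gives $\Gamma=0$. Markov's inequality shows that
\begin{equation}
\EE e^{W}\le1\quad\Longrightarrow\quad\|W_+\|_2\le\sqrt2 .
\label{eq:tail}
\end{equation}
On a finite alphabet $\mathcal X$ the density in \eqref{eq:Gamma} is at most $1/P(x^L)$, whose mean is at most $|\mathcal X|^L$. Hence $\Gamma\le L\log|\mathcal X|+\sqrt2$ for \emph{every} prior.

We next define the Gaussian bank. Let $s_\mu=\ell'(y_\mu|u_\mu)$, and let $\FF$ be the $\sigma$-field generated by $(y,B)$. A \emph{sign variable} is a function $\varsigma\in\{\pm1\}$ of $(\bar x,y,B)$. The main case is $\varsigma\equiv1$. Put $X=(x^L,\varsigma)$, $\xi=\varsigma x^L$, and
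\begin{equation}
b=\EE[\varsigma s|\FF],\quad m=\EE[\varsigma\bar x|\FF],\quad
E=\frac{\|b\|^2}{N},\quad q=\frac{\|m\|^2}{N},\quad \zeta=\frac{A^Tb}{\sqrt N}.
\end{equation}
The \emph{cavity prior} $\pi$ is the law of $X$ given $\FF$. Define the probability measure
\begin{equation}
\Pi_\zeta(dX)\propto\exp\left(\zeta^T\xi-\tfrac12E\|\xi\|^2\right)\pi(dX).
\end{equation}
For $E>0$, this is the posterior obtained from $\pi$ when each $\xi_k$ passes through its own Gaussian channel $\rho_G(z|\xi_k)\propto e^{-E(z-\xi_k)^2/2}$ and the outputs are $z=\zeta/E$.

Let $\mathcal P$ be the joint law of $x^L$ and a sample $\hat x^L$ from its posterior given $(y,H)$. This is the object studied in~\cite{NT}. To define its decoupled counterpart, condition on $\FF$, draw $X\sim\pi$ and an independent standard Gaussian $g\in\mathbb R^L$, and draw $\hat X\sim\Pi_{E\xi+\sqrt Eg}$. Let $\mathcal P_G$ be the resulting law of $(x^L,\hat x^L)$, averaged over $\FF$.

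Finally, fix $r>0$. For $0\le q\le r$ let $U=\sqrt q\,t+\sqrt{r-q}\,t'$, with $t,t'$ independent standard Gaussian variables, and let $Y\sim\rho(\cdot|U)$. Set
\begin{equation}
\Psi(q)=\EE\big(\EE[\ell'(Y|U)\,|\,Y,t]\big)^2 ,
\end{equation}
and $\Psi(q)=\Psi(r)$ for $q>r$. We call the channel \emph{nondegenerate} if $\Psi(0)>0$. Logistic, probit and nontrivially quantized Gaussian channels are nondegenerate, because $\ell'>0$ at their highest output level. A channel that is even in $u$ is degenerate.

\section{Main Results}
Write $D$ for relative entropy and $d_{\rm TV}$ for total variation distance.

\begin{theorem}\label{th:1}
Let $\varsigma\equiv1$, and assume one of the following.
\begin{itemize}
\item[(i)] The noise is additive: $\rho(y|u)=\rho(y-u)$ with respect to Lebesgue measure. Put $\eta=0$.
\item[(ii)] $v=0$ and $\Psi(0)>0$. Put $\eta=\EE(\|x\|^2/N-r)^2$.
\end{itemize}
Then, with $\varepsilon=L(L+\Gamma)/\sqrt N+L\eta$,
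\begin{align}
\EE\,D\big(P(X\in\cdot\,|y,H)\,\big\|\,\Pi_\zeta\big)&\le C\varepsilon,\label{eq:KL}\\
d_{\rm TV}(\mathcal P,\mathcal P_G)&\le C\sqrt\varepsilon.\label{eq:TV}
\end{align}
The constant $C$ depends only on $\beta$, $\kappa$ and the sixth moment of $\mathsf p$, and in case (ii) also on $\rho$ and $r$. If $\Gamma=0$, both bounds remain true with $\pi$ replaced by the prior of $x^L$.
\end{theorem}

For example, if $K=\lfloor rN\rfloor$, then $\varepsilon=O(L^2/\sqrt N)$ uniformly over all priors on $\{\pm1\}^K$ and all choices of $L$ inputs. In case (i) the other users may be placed in $v$. Their signatures may then be any fixed vectors and their inputs may be unbounded.

\begin{theorem}\label{th:2}
Let $N\to\infty$ with $L$, $\beta$, $\rho$ and $\mathsf p$ fixed. Assume that $v=0$, that $\Gamma$ is bounded, and that $\|x\|^2/N\to r>0$ in probability. Whether or not the channel is degenerate, there are sign variables for which the left sides of \eqref{eq:KL} and \eqref{eq:TV} tend to zero and
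\begin{equation}
E-\Psi(q)\to0\quad\text{in probability}.
\label{eq:SP}
\end{equation}
If $\Psi(0)>0$, one may take $\varsigma\equiv1$. In general one may not.
\end{theorem}

\begin{proposition}\label{pr:low}
There is $c>0$ with the following property. For all large $N$ and $2\le L\le\sqrt N$, there is a model of type (i), with standard Gaussian matrix and noise, $K\le N$, $\Gamma=0$ and $x^L$ uniform on $\{\pm1\}^L$, such that
\[
\EE\inf_{\Pi\ {\rm product}}D\big(P(x^L\in\cdot\,|y,H)\,\|\,\Pi\big)\ge cL^2/\sqrt N .
\]
Thus the order $L^2/\sqrt N$ in \eqref{eq:KL} cannot be improved in general.
\end{proposition}

To compare with~\cite{NT}, take $\Gamma=0$ and $\varsigma\equiv1$, and replace $\pi$ by the prior $P^L$ of $x^L$. The decoupled law becomes
\[
\EE\int\frac{\prod_k\rho_G(z_k|\hat x_k)P^L(d\hat x^L)}{\int\prod_k\rho_G(z_k|x'_k)P^L(dx')}\prod_k\rho_G(z_k|x_k)\,P^L(dx^L)\,dz .
\]
This is the formula of Claim~1 of~\cite{NT} for a matched detector, averaged over $E$. Relation \eqref{eq:SP} is their saddle-point equation for $E$, with our $q,r$ in place of their $\beta q,\beta r_0$. Here $E$ and $q$ are statistics of the data and need not have deterministic limits. If $q$ has one, the average over $E$ disappears in the limit.

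For $\Gamma=0$, Theorem~\ref{th:1} also gives $I(x^L;y,H\,|\,\zeta,E)\le C\varepsilon$, since the approximating posterior is a function of $(\zeta,E)$. The output of any detector, matched or not, therefore depends on $x^L$ essentially only through $(\zeta,E)$. We do not prove the explicit mismatched formula of~\cite{NT}, nor their macroscopic rule for determining $q$ from the prior. Bounded inputs and bounded $\ell''$ are regularity conditions that are not imposed there.

\section{Derivation of the Theorems}
The constant $C$ may change from line to line. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. We may assume $\Gamma<\infty$.

\subsection{Expansion of the likelihood}
Taylor's formula gives
\begin{equation}
|\ell(y|u+t)-\ell(y|u)-t\ell'(y|u)|\le\kappa t^2/2 .
\label{eq:Taylor}
\end{equation}
Since $\rho(\cdot|u+t)$ has mass one, $\int e^{t\ell'}\rho\,dy\le e^{\kappa t^2/2}$ for all $t$. Given $(x,v,H)$, the $s_\mu$ are therefore independent and centered, have variance at most $\kappa$, and satisfy $\EE e^{s_\mu^2/4\kappa}\le\sqrt2$. It also follows that
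\begin{equation}
D(\rho(\cdot|u)\|\rho(\cdot|u'))\le\kappa(u-u')^2/2 .
\label{eq:rowKL}
\end{equation}

\begin{lemma}\label{le:exp}
Fix an output symbol $y$. Let $\langle\cdot\rangle$ be any probability average over $(u,x)\in\mathbb R\times[-1,1]$, and put $s=\ell'(y|u)$. For all real $t$,
\[
\left|\log\left\langle\frac{\rho(y|u+tx)}{\rho(y|u)}\right\rangle-t\langle sx\rangle\right|\le Vt^2,\qquad V=C\big(1+\log\langle e^{s^2/4\kappa}\rangle\big).
\]
\end{lemma}
\begin{IEEEproof}
With $W=\log\langle e^{s^2/4\kappa}\rangle$, Jensen's inequality gives $\langle e^{s^2/(4\kappa(1+W))}\rangle\le e$. The standard sub-Gaussian estimate~\cite[Secs.~2.5--2.6]{Ver} yields $0\le\log\langle e^{t(sx-\langle sx\rangle)}\rangle\le C(1+W)t^2$. Now use \eqref{eq:Taylor}.
\end{IEEEproof}

We apply the lemma to posterior averages. Each moment of $V$ and of $\langle|s|\rangle$ is then bounded by a constant. By the tower property, this also holds conditionally on any part of $H$ on which the posterior conditions.

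\subsection{Resampling of the channel matrix}
A \emph{probe} consists of a uniform index $k>L$ and a random sign with conditional mean $x_k$, both drawn with fresh randomness. Probes are needed only for Theorem~\ref{th:2}.

\begin{lemma}\label{le:key}
Let $T$ consist of $x^L$, $A$ and $n\ge0$ probes, and let $\GG$ be generated by $\FF$ and $T$. Then $Z=\EE[s\bar x^T|\GG]-\EE[s\bar x^T|\FF]$ satisfies
\[
\EE\|Z\|_F^2\le CN^{3/2}(L+\Gamma+n).
\]
\end{lemma}

The proof uses a discrete analogue of de Bruijn's identity. The gain of $\sqrt N$ over the trivial bound is akin to the fact that a few additional observations carry little information~\cite{LeCam,AGSV}.

\begin{IEEEproof}
\emph{Step 1.} The variable $T$ is independent of $B$. Put $\imath(T,y,B)=\log[p(y|T,B)/p(y|B)]$. We first show that
\begin{equation}
\|\imath\|_2\le C(L+\Gamma+n).
\label{eq:info}
\end{equation}
Let $\theta=Ax^L/\sqrt N$, so that $\EE\theta_\mu^4\le CL^2/N^2$. Let $P^\circ$ be the law under which $T$, $(\bar x,v)$ and $B$ are independent with their true marginals, and $y_\mu\sim\rho(\cdot|u_\mu-\theta_\mu)$. Under $P^\circ$, $T$ is independent of $(y,B)$. With $\Lambda=dP/dP^\circ$ we thus have
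\[
\EE[e^{\imath}/\Lambda]\le\EE^\circ e^{\imath}=1,\qquad\EE e^{-\imath}\le1 .
\]
By \eqref{eq:tail}, $\|\imath\|_2\le\|\log_+\Lambda\|_2+2\sqrt2$.

The ratio $\Lambda$ has three factors. The first is the density in \eqref{eq:Gamma}, which contributes $\Gamma$. The second, due to the probes, is at most the reciprocal of the probability of their signs given $x^L$ and their indices. This has mean at most $2^n$ and contributes at most $n\log2+\sqrt2$. The logarithm of the third, due to $y$, is at most $\theta^Ts+\kappa\|\theta\|^2/2$, whose $L^2$ norm is at most $CL$. This proves \eqref{eq:info}.

\emph{Step 2.} For each $j=(\mu,k)$ with $k>L$, draw an independent $h_j''\sim\mathsf p$. Put $h_j'=h_j''$ if $|h_j''-h_j|\le\sqrt N$, and $h'_j=h_j$ otherwise. The pair $(h_j,h_j')$ is exchangeable. Let $B^j$ be $B$ with $h_j$ replaced by $h_j'$, and set
\[
\tau_j=\frac{h_j'-h_j}{\sqrt N},\qquad R_j=\frac{\rho(y_\mu|u_\mu+\tau_jx_k)}{\rho(y_\mu|u_\mu)},\qquad
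\delta_j=\imath(T,y,B^j)-\imath(T,y,B).
\]
Exchanging $h_j$ and $h_j'$ gives $\EE\,\imath(T,y,B^j)=\EE[R_j\imath]$. Hence
\[
\sum_j\EE\delta_j=\EE[\imath S],\qquad S=\sum_\mu S_\mu,\qquad S_\mu=\sum_{k>L}(R_{\mu k}-1).
\]
Given $(x,v,H,h'')$, the $S_\mu$ are independent and centered. As $|\tau_j|\le1$, \eqref{eq:Taylor} gives $|R_j-1-\tau_jx_ks_\mu|\le C\tau_j^2e^{2|s_\mu|}$. The $\tau_j$ are independent, symmetric and independent of $x$, so
\[
\EE S_\mu^2\le C\,\EE\Big(\sum_k\tau_{\mu k}x_k\Big)^2+C\,\EE\Big(\sum_k\tau_{\mu k}^2\Big)^2\le C .
\]
Thus $\|S\|_2\le C\sqrt N$. On the other hand, Bayes' formula gives
\begin{equation}
\delta_j=\log\EE[R_j|\GG,h'']-\log\EE[R_j|\FF,h''],
\label{eq:delta}
\end{equation}
so $\EE e^{\delta_j}=1$. Since $e^\delta-1-\delta\ge\frac13\min(\delta^2,1)$, we conclude that
\begin{equation}
\sum_j\EE\min(\delta_j^2,1)\le-3\,\EE[\imath S]\le C\sqrt N\,\|\imath\|_2 .
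\label{eq:prod}
\end{equation}

\emph{Step 3.} Lemma~\ref{le:exp} and \eqref{eq:delta} give $|\delta_j-\tau_jZ_j|\le V\tau_j^2$, where $V$ is the sum of the two variables supplied by that lemma. Therefore
\[
\tau_j^2Z_j^2\le2\min(\delta_j^2,1)+\tau_j^4(2V^2+Z_j^4).
\]
The moments of $V$ and $Z_j$ are bounded given $(B,h'')$, so the last term has mean $O(N^{-2})$. Averaging over $h_j''$ alone, the mean of $N\tau_j^2$ is at least $1-C(1+h_j^4)/N$. It follows that
\[
\EE Z_j^2\le2N\,\EE\min(\delta_j^2,1)+C/N .
\]
Sum over the at most $\beta N^2$ indices and apply \eqref{eq:prod} and \eqref{eq:info}.
\end{IEEEproof}

\subsection{Reduction to scalar Gaussian channels}
\begin{lemma}\label{le:red}
For any sign variable, put $\hat b=\EE[\varsigma s|y,H,X]$ and $\Delta=\EE\|\hat b-b\|^2/N$. Then \eqref{eq:KL} and \eqref{eq:TV} hold with $\varepsilon=L(\Delta+N^{-1/2})$. If $\Gamma=0$ and $\varsigma\equiv1$, they also hold with $\pi$ replaced by the prior.
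\end{lemma}

We use tensorization and symmetrization of entropy~\cite[Chs.~4 and 6]{BLM}. As in~\cite{Catoni}, a quadratic polynomial replaces the exponential, so that no exponential moments are needed.

\begin{IEEEproof}
\emph{Step 1.} Define a probability density with respect to $\mathsf p$ by
\[
\gamma_\lambda(a)=\frac{1+\lambda a+\lambda^2a^2/2}{1+\lambda^2/2}.
\]
We have $0<\gamma_\lambda(a)\le1+a^2$, and for all real $t$,
\begin{equation}
|\log(1+t+t^2/2)-t|\le C\min(t^2,|t|^3).
\label{eq:poly}
\end{equation}
Let $Q$ be the law of $(X,y,B,A)$ under which $(X,y,B)$ has its true law and the entries $a_{\mu k}$ are conditionally independent with densities $\gamma_\lambda$, where $\lambda=b_\mu\xi_k/\sqrt N$. With $P$ restricted to the same variables, we claim that
\begin{equation}
D(P\|Q)\le CL(\Delta+N^{-1/2}).
\label{eq:PQ}
\end{equation}
By tensorization, $D(P\|Q)\le\sum_{\mu,k}\EE D(P_{\mu k}\|Q_{\mu k})$, where $P_{\mu k}$ and $Q_{\mu k}$ are the laws of $a=a_{\mu k}$ given $(X,y,B)$ and the other entries of $A$.

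Fix $(\mu,k)$ and these conditioning variables. The density of $P_{\mu k}$ with respect to $\mathsf p$ is proportional to
\[
e^{F(a)}=\int\mathbf 1\{\varsigma(\bar x,y,B)=\varsigma\}\prod_\nu\rho(y_\nu|u_\nu)\,P(d\bar x,dv|x^L)>0 .
\]
Regard $\hat b_\mu$ as a function of $a$. Lemma~\ref{le:exp} gives
\begin{equation}
|F(a')-F(a)-t\,\hat b_\mu(a)|\le V(a)t^2,\qquad t=(a'-a)\xi_k/\sqrt N .
\label{eq:F}
\end{equation}
Draw $(a,a')\sim P_{\mu k}\otimes Q_{\mu k}$, and let $\delta$ be the log-likelihood ratio of this law to $Q_{\mu k}\otimes P_{\mu k}$. Exchanging $a$ and $a'$ on $\{\delta<0\}$ shows that
\[
D(P_{\mu k}\|Q_{\mu k})\le\EE_{a,a'}\delta=\EE_{a,a'}[\delta(1-e^{-\delta});\delta>0]\le\EE_{a,a'}\delta^2 .
\]
Put $W(a)=\hat b_\mu(a)-b_\mu$. By \eqref{eq:poly} and \eqref{eq:F},
\[
|\delta|\le|tW(a)|+C(V(a)+b_\mu^2)(a^2+a'^2)/N .
\]
Using $\gamma_\lambda(a')\le1+a'^2$, the sixth moment and H\"older's inequality, we obtain
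\begin{equation}
\EE D(P_{\mu k}\|Q_{\mu k})\le\frac CN\EE[(1+a^2)W(a)^2]+\frac C{N^2}.
\label{eq:one}
\end{equation}

\emph{Step 2.} We remove the factor $a^2$. Now let $a'\sim\mathsf p$ be independent of everything, and let $\mathcal A=\{F(a)\le F(a')+1\}$. By \eqref{eq:F}, $\mathbf 1_{\mathcal A^c}\le t^2(4\hat b_\mu(a)^2+2V(a))$. Conditioning on $H$ gives $\EE[a^4;\mathcal A^c]\le C/N$. By the Cauchy--Schwarz inequality,
\[
\EE[a^2W(a)^2;\mathcal A^c]\le CN^{-1/2}.
\]
Applying \eqref{eq:F} at both $a$ and $a'$ gives $|W(a)-W(a')|\le|t|(V(a)+V(a'))$. This is also true when $t=0$, since the two posteriors then coincide. Hence
\[
a^2W(a)^2\le3a^2\big(W(a')^2+t^2V(a')^2\big)+3a^2t^2V(a)^2 .
\]
By the definition of $\mathcal A$, $\EE[G(a,a');\mathcal A]\le e\,\EE G(a',a)$ for every $G\ge0$. Applying this to the first term yields
\[
\EE[a^2W(a)^2;\mathcal A]\le3e\,\EE W(a)^2+C/N .
\]
Inserting these bounds in \eqref{eq:one} and summing proves \eqref{eq:PQ}.

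\emph{Step 3.} The posterior $Q(dX|y,H)$ is proportional to $\pi(dX)\prod_{\mu,k}\gamma_\lambda(a_{\mu k})$. By \eqref{eq:poly}, the logarithm of the product differs from $\zeta^T\xi-E\|\xi\|^2/2$, uniformly in $X$, by at most
\[
\Omega=CN^{-3/2}\sum_{\mu,k}|b_\mu|^3(1+|a_{\mu k}|^3),\qquad\EE\Omega\le CL/\sqrt N .
\]
So $|\log(dQ(\cdot|y,H)/d\Pi_\zeta)|\le2\Omega$. The chain rule and \eqref{eq:PQ} give \eqref{eq:KL}.

\emph{Step 4.} By Pinsker's inequality, drawing $\hat X$ from $\Pi_\zeta$ and then replacing $P$ by $Q$ changes $\mathcal P$ by at most $C\sqrt\varepsilon$. Condition on $(X,y,B)$. For a test function $0\le\varphi\le1$, the map $\zeta\mapsto\int\varphi(X,\hat X)\Pi_\zeta(d\hat X)$ has its first three derivatives in each coordinate bounded by an absolute constant, since the inputs lie in $[-1,1]$.

Write $c_\mu=b_\mu/\sqrt N$. Under $Q$, the summand $c_\mu a_{\mu k}$ of $\zeta_k$ has mean $c_\mu^2\xi_k+O(|c_\mu|^3)$, second moment $c_\mu^2+O(|c_\mu|^3)$, and third absolute moment $O(|c_\mu|^3)$. Replace the summands one at a time by independent $N(c_\mu^2\xi_k,c_\mu^2)$ variables, as in Lindeberg's method. Each replacement costs $O(|c_\mu|^3)$, by Taylor's formula if $|c_\mu|\le1$ and trivially otherwise. The mean total cost is at most $CL/\sqrt N\le C\sqrt\varepsilon$, and the result is $\mathcal P_G$. This proves \eqref{eq:TV}.

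\emph{Step 5.} Let $\Gamma=0$ and $\varsigma\equiv1$. Modify $Q$ by making $x^L$ independent of $(y,B)$. This adds $I(x^L;y,B)$ to $D(P\|Q)$, and Steps 3 and 4 then apply with the prior in place of $\pi$. Since $L\le\sqrt N$, it suffices to show that
\begin{equation}
I(x^L;y,B)\le CL^2/N .
\label{eq:leak}
\end{equation}
Put $u^\circ=u-\theta$. Comparison with $P^\circ$ bounds this information by
\[
\sum_\mu\EE\,D\big(\EE_A\,\rho(\cdot|u_\mu^\circ+\theta_\mu)\,\big\|\,\rho(\cdot|u_\mu^\circ)\big).
\]
Split each mixture according to whether $|\theta_\mu|\le1$, an event of probability at least $1/2$, and use convexity. By \eqref{eq:rowKL}, the part $|\theta_\mu|>1$ contributes at most $C\EE\theta_\mu^4$. For the other part, $|\EE_A[\theta_\mu;|\theta_\mu|\le1]|\le L/N$. By \eqref{eq:Taylor}, its likelihood ratio differs from one by at most $Ce^{2|\ell'(y|u_\mu^\circ)|}L/N$. Its $\chi^2$ divergence, and hence its relative entropy, is $O(L^2/N^2)$. This proves \eqref{eq:leak}.
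\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:1}}
Let $\varsigma\equiv1$. We shall find an $\FF$-measurable vector $w$ such that
\begin{equation}
\|w\|^2\le C/N,\qquad\EE(1-w^T\bar x)^2\le C(N^{-1}+\eta).
\label{eq:ref}
\end{equation}
Given such a vector, $\alpha=1-w^T\bar x$ is bounded, and
\[
\EE[s|\GG]-b=Zw+\EE[\alpha s|\GG]-\EE[\alpha s|\FF].
\]
Given $u$, the variable $\|s\|^2$ has mean at most $\kappa N$ and variance at most $CN$. Thus $\EE\|\alpha s\|^2\le\kappa N\EE\alpha^2+C\sqrt N$, and Lemma~\ref{le:key} gives
\begin{equation}
\frac1N\EE\big\|\EE[s|\GG]-b\big\|^2\le C\left(\frac{L+\Gamma+n}{\sqrt N}+\eta\right).
\label{eq:stable}
\end{equation}
For $n=0$ the left side is $\Delta$, so the theorem follows from Lemma~\ref{le:red}.

\emph{Case (i).} Append $N$ inputs equal to one, with fresh columns $B'$, and replace $y$ by $y+B'\mathbf 1/\sqrt N$. The noise is additive, so this is a model of the same kind with $\beta+1$ in place of $\beta$. The added term is known and independent of the original variables. Hence $s$, $b$, $\EE[s|\GG]$ and $\Gamma$ are unchanged. In the enlarged model $w=(0,\mathbf 1/N)$ satisfies \eqref{eq:ref}, which gives \eqref{eq:stable} for the original model.

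\emph{Case (ii).} With $U\sim N(0,r)$, put $\phi(Y)=\sgn\EE[\ell'(Y|U)|Y]$ and $f(u)=\int\phi(y)\rho(y|u)\,dy$. The derivatives $f'=\int\phi\ell'\rho$ and $f''=\int\phi(\ell'^2+\ell'')\rho$ are bounded. Nondegeneracy gives $c_0=r\,\EE f'(U)>0$. Apply $\phi$ coordinatewise and set
\[
w_0=\frac{B^T\phi(y)}{c_0N^{3/2}} .
\]
Given $x$, the variable $w_0^T\bar x$ is an average of $N$ i.i.d.\ terms, and its variance is at most $C/N$. Expanding $f$ in $h_{1k}$ gives
\[
\EE\left[\frac{h_{1k}x_k}{\sqrt N}f(u_1)\,\Big|\,x\right]=\frac{x_k^2}N\EE[f'(u_1)|x]+O(N^{-3/2}).
\]
For independent centered summands $Y_k$, the Wasserstein-1 distance of their sum from the Gaussian law of the same variance is at most $\sum\EE|Y_k|^3/\sum\EE Y_k^2$~\cite{Goldstein}. For $u_1$ given $x$, this is $O(N^{-1/2})$. With $r_x=\|x\|^2/N$ and $t$ standard Gaussian, it follows that
\[
c_0\,\EE[w_0^T\bar x|x]=r_x\EE_tf'(\sqrt{r_x}\,t)+O(N^{-1/2})=c_0+O(|r_x-r|+N^{-1/2}).
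\]
Hence $w_0$ satisfies the second condition in \eqref{eq:ref}.

Given $x$, the vector $B^T\phi(y)$ is a sum of $N$ i.i.d.\ vectors. Each has second-moment matrix at most the identity, and the fourth moment of its norm is at most $CK^2$. The mean of the sum therefore has norm at most $N$. The squared norm of the centered sum has mean at most $NK$ and variance at most $CNK^2+2N^2K$. By Chebyshev's inequality, $\|w_0\|^2\le C/N$ outside an event of probability $O(1/N)$. Taking $w=0$ on that event and $w=w_0$ elsewhere gives \eqref{eq:ref}. \hfill$\blacksquare$

\subsection{Saddle-point equation}
Assume now the hypotheses of Theorem~\ref{th:2}. In this subsection and the next, $o(\cdot)$ is understood in probability. We first establish \eqref{eq:SP} for a posterior that is given probes, by the pinning argument of~\cite{Montanari} and a cavity computation in the manner of~\cite[Ch.~2]{Talagrand}. Lemma~\ref{le:key} will then remove the probes.

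Let $\GG^-$ be defined as $\GG$, but without $y_1,y_2$. For $\mathcal H=\GG$ or $\GG^-$, one more probe lowers the mean squared error of $\bar x$ by at least $\EE\|\Cov(\bar x|\mathcal H)\|_F^2/K$, as linear regression on its sign shows. The total decrease is at most $K$. We may therefore fix $n\le N^{1/4}$ such that
\begin{equation}
\EE\|\Cov(\bar x|\GG)\|_F^2+\EE\|\Cov(\bar x|\GG^-)\|_F^2\le CN^{7/4}.
\label{eq:pin}
\end{equation}
Put $\tilde b=\EE[s|\GG]$, $\tilde m=\EE[\bar x|\GG]$, $\tilde E=\|\tilde b\|^2/N$ and $\tilde q=\|\tilde m\|^2/N$.

\begin{lemma}\label{le:cav}
The function $\Psi$ is continuous and nondecreasing, and $\tilde E-\Psi(\tilde q)\to0$ in $L^2$.
\end{lemma}
\begin{IEEEproof}
For a law $\nu$ of $(u_1,u_2)$, let $b^\nu_\mu=\EE_\nu[s_\mu|y_1,y_2]$. By \eqref{eq:Taylor} and dominated convergence, $\rho(y_1|u_1)\rho(y_2|u_2)$ and its product with $s_\mu$ are bounded continuous functions of $(u_1,u_2)$ with values in $L^1(dy_1dy_2)$. Their $\nu$-averages thus converge in $L^1$ under weak convergence of $\nu$. The ratios $b^\nu_\mu$ of these averages have uniformly bounded moments of every order. Hence the joint moments of $b_1^\nu,b_2^\nu$ are bounded and weakly continuous in $\nu$. In particular, $\Psi$ is continuous.

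For monotonicity, realize $U$ as a Brownian motion at time $r$. Then $\Psi(q)$ is the second moment of the conditional mean of $\ell'(Y|U)$ given $Y$ and the path up to time $q$.

Let $\langle\cdot\rangle$ be the posterior given $\GG^-$, and put $m^-=\langle\bar x\rangle$ and $q^-=\|m^-\|^2/N$. Let $\Lambda$ be the density of the posterior given $\GG$ with respect to it. By \eqref{eq:rowKL}, $\EE\langle\Lambda\log\Lambda\rangle=I(\bar x;y_1,y_2|\GG^-)\le C$. For $R>1$,
\[
\|\tilde m-m^-\|\le R\,\|\Cov(\bar x|\GG^-)\|_{\rm op}^{1/2}+2\sqrt K\,\langle\Lambda\mathbf 1_{\Lambda>R}\rangle ,
\]
and the last bracket has mean at most $C/\log R$. By \eqref{eq:pin}, $\tilde q-q^-\to0$. The rows are exchangeable, so
\begin{equation}
\EE(\tilde E-\Psi(\tilde q))^2=\EE\big[(\tilde b_1^2-\Psi(q^-))(\tilde b_2^2-\Psi(q^-))\big]+o(1).
\label{eq:two}
\end{equation}

Let $\bar x^1,\bar x^2,\ldots$ be independent samples from $\langle\cdot\rangle$. Together with $q^-$, they are independent of the first two rows of $H$. Each has the law of $\bar x$, so $\|\bar x^a\|^2/N\to r$. By \eqref{eq:pin}, $(\bar x^a)^T\bar x^{a'}/N-q^-\to0$ for $a\ne a'$.

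Take any subsequence along which $q^-$ converges in law. Its limit $q_\infty$ lies in $[0,r]$. The contribution of $x^L$ to $u_1,u_2$ vanishes. By Lindeberg's central limit theorem, any finite family of the corresponding channel inputs $u_\mu^a$, $\mu=1,2$, converges jointly with $q^-$ to
\[
\sqrt{q_\infty}\,t_\mu+\sqrt{r-q_\infty}\,t_\mu^a ,
\]
where the $t_\mu,t_\mu^a$ are standard Gaussian and independent of each other and of $q_\infty$. These limits determine all moments of the conditional law $\nu_N$ of $(u_1,u_2)$ given $\GG^-$. Thus $(q^-,\nu_N)$ converges in law to $(q_\infty,\nu)$, where $\nu=\bigotimes_{\mu=1}^2N(\sqrt{q_\infty}\,t_\mu,r-q_\infty)$.

Since $\tilde b_\mu=b_\mu^{\nu_N}$, the continuity proved above lets us pass to the limit in \eqref{eq:two}. Given $q_\infty$, the two limiting factors are independent, and they are centered by the definition of $\Psi$. The limit is zero.
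\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:2}}
We use an elementary observation. If $\|W\|^2/N$ is uniformly integrable and the vector $W$ is within $o(\sqrt N)$ of an $\FF$-measurable vector, then
\begin{equation}
\EE\|W-\EE[W|\FF]\|^2=o(N).
\label{eq:proj}
\end{equation}
Indeed, two conditionally independent copies of $W$ differ by $o(\sqrt N)$. Uniform integrability holds below because $\bar x$ is bounded and the scores have bounded moments.

Let $M=\EE[s\bar x^T|\FF]/N$. We have $\|\Cov(s,\bar x|\GG)\|_{\rm op}^2\le\EE[\|s\|^2|\GG]\,\|\Cov(\bar x|\GG)\|_{\rm op}$. Lemma~\ref{le:key} and \eqref{eq:pin} therefore give
\begin{equation}
\|M-\tilde b\tilde m^T/N\|_{\rm op}\to0 .
\label{eq:rank}
\end{equation}

\emph{Nondegenerate channels.} Take $\varsigma\equiv1$. Since $\eta\to0$, Theorem~\ref{th:1} gives decoupling, and \eqref{eq:stable} gives $\tilde b-b=o(\sqrt N)$. By Lemma~\ref{le:cav}, $E=\Psi(\tilde q)+o(1)\ge\Psi(0)+o(1)$. Then \eqref{eq:rank} shows that $\tilde m=M^Tb/E+o(\sqrt N)$. By \eqref{eq:proj}, $\tilde m-m=o(\sqrt N)$, which proves \eqref{eq:SP}.

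\emph{Degenerate channels.} Let $q_0$ be the largest zero of $\Psi$ in $[0,\beta]$. The function $q\Psi(q)$ vanishes on $[0,q_0]$ and is strictly increasing on $[q_0,\beta]$. Let $\omega$ be the largest singular value of $M$, with $\FF$-measurable unit left and right singular vectors $e_1,e_2$. By \eqref{eq:rank} and Lemma~\ref{le:cav},
\begin{equation}
\omega=\frac{(e_1^T\tilde b)(e_2^T\tilde m)}N+o(1)=\frac{\|\tilde b\|\|\tilde m\|}{N}+o(1)=\sqrt{\tilde q\,\Psi(\tilde q)}+o(1).
\label{eq:sv}
\end{equation}
Fix $\delta>0$. On $\{\omega>\delta\}$ put $\varsigma=\sgn(e_2^T\bar x)$ and $\tilde\varsigma=\sgn(e_2^T\tilde m)$, with $\sgn0=1$. Elsewhere put $\varsigma=\tilde\varsigma=1$. On $\{\omega>\delta\}$, \eqref{eq:sv} implies
\[
\tilde\varsigma\tilde b=\sqrt{N\tilde E}\,e_1+o(\sqrt N),\qquad\tilde\varsigma\tilde m=\sqrt{N\tilde q}\,e_2+o(\sqrt N).
\]
It also shows that there $\tilde q$ and $\tilde E$ are within $o(1)$ of functions of $\omega$ that are bounded away from zero. Both vectors are thus within $o(\sqrt N)$ of $\FF$-measurable vectors on this event. By \eqref{eq:pin}, $e_2^T(\bar x-\tilde m)=o(\sqrt N)$, so $P(\varsigma\ne\tilde\varsigma)\to0$. A diagonal argument preserves these last two conclusions when $\delta=\delta_N\to0$ slowly enough.

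On $\{\omega\le\delta_N\}$, \eqref{eq:sv} gives $\tilde q\le q_0+o(1)$, hence $\tilde E\to0$. So $\tilde\varsigma\tilde b$ is within $o(\sqrt N)$ of an $\FF$-measurable vector on the whole space.

The sign $\tilde\varsigma$ is $\GG$-measurable, and $p=P(\varsigma\ne\tilde\varsigma|\GG)\to0$. On $\{\varsigma=\tilde\varsigma\}$, the Cauchy--Schwarz inequality gives
\[
\|\EE[s|\GG,\varsigma]-\tilde b\|\le\frac{\sqrt p}{1-p}\,\EE[\|s\|^2|\GG]^{1/2}=o(\sqrt N).
\]
Thus $W=\EE[\varsigma s|\GG,\varsigma]$ equals $\tilde\varsigma\tilde b+o(\sqrt N)$, and \eqref{eq:proj} gives $\EE\|W-b\|^2=o(N)$. Since $\hat b=\EE[W|y,H,X]$, we obtain $\Delta\to0$. Lemma~\ref{le:red} proves decoupling.

We have also obtained $E-\tilde E\to0$. On $\{\omega>\delta_N\}$, \eqref{eq:proj} applied to $\tilde\varsigma\tilde m\mathbf 1_{\omega>\delta_N}$, together with $P(\varsigma\ne\tilde\varsigma)\to0$, gives $q-\tilde q\to0$. On the complement, $q\le\EE[\tilde q|\FF]\le q_0+o(1)$, so both $E$ and $\Psi(q)$ tend to zero. This proves \eqref{eq:SP}.

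\emph{Necessity of the sign.} Let $y_\mu=\mathbf 1\{|u_\mu+g_\mu|>1\}$ with standard Gaussian noise $g_\mu$. This even channel satisfies our assumptions. Take $L=2$, $K=N+2$ and $\bar x=\sigma\mathbf 1$, where $x_1,x_2,\sigma$ are independent uniform signs. By symmetry, $x_1$ and $x_2$ have posterior mean zero.

The posterior of $x_1x_2$ is the same as in the model with $\bar x=\mathbf 1$. In that model every sign variable is $\FF$-measurable and $q=r=1$, so $E\to E_1=\Psi(1)>0$. What we have proved, with \eqref{eq:leak}, gives
\[
\EE\big(\EE[x_1x_2|y,H]\big)^2\to\big(\EE\tanh(E_1+\sqrt{E_1}\,t)\big)^2>0 .
\]
In the symmetric model, however, the choice $\varsigma\equiv1$ gives $b=0$, and $\Pi_\zeta=\pi$ is asymptotically uniform by \eqref{eq:leak}. Decoupling therefore fails for that choice. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:low}}
We telescope conditional entropies across a decoding threshold, as in area arguments in coding theory~\cite{MMU}. Take $K=\lceil401\sqrt N\rceil$ independent uniform signs as inputs. Put $\mathsf C=\frac N2\log11$ and $J=\lfloor\exp(\mathsf C-12\sqrt N)\rfloor$. Let $v$ be chosen uniformly from a codebook of $J$ independent $N(0,10I_N)$ words.

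Let $\mathcal S_k$ consist of $y$, $H$, the codebook and $x_{k+1},\ldots,x_K$. Put $d_k=\mathsf H(x_k|\mathcal S_k)$, where $\mathsf H$ is entropy in nats. By symmetry $d_k$ is nondecreasing, and for $k\ge L$ the mean divergence of the posterior of $x^L$ given $\mathcal S_k$ from the nearest product law is
\[
\Theta_k=\sum_{i=1}^L\mathsf H(x_i|\mathcal S_k)-\mathsf H(x^L|\mathcal S_k)=\sum_{i=1}^{L-1}(d_k-d_{k-i}).
\]
Telescoping gives
\begin{equation}
\sum_{k=L}^K\Theta_k\ge\binom L2(d_{K-L}-d_L).
\label{eq:tel}
\end{equation}

To bound $d_L$, subtract the known inputs and ignore $A$. This leaves $v$ in white Gaussian noise of variance $1+L/N$. The information density $\jmath$ for the Gaussian input ensemble has mean at least $\mathsf C-L/2$ and variance at most $N$. Shannon's random coding bound~\cite{PPV} and Chebyshev's inequality show that $v$ can be decoded with error probability at most
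\[
P(\jmath\le\log J+\sqrt N)+e^{-\sqrt N}<0.01
\]
for large $N$. Once $v$ is subtracted, the matched filter for $x_L$ has error probability tending to $P(t>1)<0.16$, with $t$ standard Gaussian. Fano's inequality gives $d_L\le1/2$.

To bound $d_{K-L}$, let $\jmath_0$ be the information density at noise variance one, whose mean is $\mathsf C$. Jensen's inequality over the competing codewords gives
\[
\mathsf H(v|\mathcal S_0)\le\EE\log(1+Je^{-\jmath_0})\le\log2+\sqrt N .
\]
By the Gaussian maximum-entropy bound, the information that $\mathcal S_k$ carries about the codeword index and $x_1,\ldots,x_k$ is at most $\frac N2\log(11+k/N)\le\mathsf C+k/22$. Hence
\[
kd_k\ge\sum_{i=1}^kd_i\ge\log J+k\log2-\mathsf C-\frac k{22}-\mathsf H(v|\mathcal S_0)\ge k\Big(\log2-\frac1{22}\Big)-15\sqrt N .
\]
For $k=K-L\ge400\sqrt N$ this gives $d_k\ge0.6$.

By \eqref{eq:tel}, some $k$ has $\Theta_k\ge L(L-1)/(20K)$. Fix a codebook and values of $x_{k+1},\ldots,x_K$ for which the conditional mean divergence is at least this large. They define the required law of $(x,v)$. \hfill$\blacksquare$

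\section{Conclusion}
We have proved microscopic decoupling for Bayes-optimal detection with bounded, dependent inputs, non-Gaussian matrices and smooth nonlinear outputs, without assuming replica symmetry. On a finite alphabet the relative entropy error is $O(L^2/\sqrt N)$ for additive noise, and for nondegenerate channels at fixed input power. For degenerate channels, with fixed $L$ and convergent power, one common sign must in general be retained. The explicit form of the mismatched posterior and the optimal rate in total variation are not settled here.

\end{document}
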